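# Savings Circles as Insurance: When Every Equilibrium Is Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bidding rosca, participants compete each period for a common pot that each may win once. Known price of anarchy bounds for roscas take values to be fixed in advance, although people often bid to meet needs they could not foresee. We study roscas in which values evolve privately and at random, and are non-increasing in expectation. Our main result concerns the first-price *discount rosca*, where the winning bid is shared among those still waiting and losing bids stay secret. Suppose participants are quasilinear and their signal processes are i.i.d. with finite support. Then the welfare of the worst equilibrium is exactly the highest welfare that they could reach by selflessly following a common bidding rule. Each participant can secure her share of this welfare even if all the others collude. As a consequence, every equilibrium is first best when urgency follows a monotone Markov chain. For general dependence over time, the price of anarchy is at most $e/(e-1)$. We also prove constant bounds for asymmetric and correlated participants, with no restriction on overbidding.

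## 1 Introduction

A rotating savings and credit association (rosca) collects a contribution from each participant at regular meetings, and hands the pot to someone who has not yet received it. When the pot is auctioned, the rosca can respond to events: a participant facing an illness or a business opportunity can bid to move forward. Economists have long regarded this insurance role as a central reason for bidding (Calomiris and Rajaraman 1998; Klonner 2003).

How well roscas perform this role is much less clear. Economic analyses solve for a particular equilibrium of a tractable model (Besley, Coate, and Loury 1993; Kovsted and Lyk-Jensen 1999; Hubbard, Paarsch, and Wright 2014). Abebe, Eck, Ikeokwu, and Taggart (2022) instead bound the welfare of all equilibria. For first-price roscas with fixed, commonly known values, they obtain a price of anarchy of $(2e+1)e/(e-1)\approx 10.2$. They name stochastically evolving values as an open direction. Such values lead to a sequential auction with multidimensional private information, in which every price changes what bidders believe about one another.

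In this work, we determine the worst equilibrium welfare of such a rosca exactly. We study *discount bidding*, a format used in Chinese and Vietnamese roscas (Hubbard et al. 2014; Fang, Ke, and Zhou 2015). It differs from the format of Abebe et al. in that past winners receive no rebates. Throughout, signals are finite and values are non-increasing in expectation. Only winners and prices are announced, unless we say otherwise. The *first best* is the welfare of a planner who sees every private signal as it arrives.

Our first four results assume quasilinear participants whose signal processes are i.i.d. Each process may have arbitrary dependence over time.

- **The worst equilibrium (Theorem 1).** Let $\mathrm{TEAM}$ be the highest welfare attainable when everyone follows one bidding rule, with incentives ignored. Each participant can guarantee herself $\mathrm{TEAM}/n$ against any joint behavior of the others. An equilibrium exists, and the worst one has welfare exactly $\mathrm{TEAM}$.
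- **Full efficiency (Theorem 2).** If the cost of waiting increases with a stochastically monotone Markov signal, every equilibrium is first best, for every group size. This covers persistent rates of return, independent shocks, and emergencies that last until they are funded.
- **Large roscas (Theorem 3).** The loss per participant is at most $2\sqrt{T/n}$ if values lie in $[0,1]$ and news arrives on $T$ dates. A similar bound holds if news arrives in every round but one round of delay is cheap.
- **General processes (Theorem 4).** The price of anarchy is at most $e/(e-1)$, even if losing bids are disclosed.

The rebate rule matters. When past winners share in the rebates, an instance covered by Theorem 2 has price of anarchy at least $10/9-o(1)$ (Example 1).

Finally, we allow asymmetric and arbitrarily correlated participants (Theorem 5). The bound of Abebe et al. continues to hold for their format, and discount roscas achieve $3e/(e-1)$, with an extension to nonlinear utility. For secret losing bids, this answers their question of whether overbidding can be controlled under incomplete information.

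The closest precedent is the one-shot auction whose price is shared among the losers. Its equilibrium bids are due to McAfee and McMillan (1992), and Csóka, Pongrácz, and Rodivilov (2025) study it through guaranteed utilities. We claim no novelty for that one-round idea. Csóka (2026) obtains related guarantees in a repeated auction with values independent over time, and notes that his recursion ceases to be exact under intertemporal correlation. Our main step handles such correlation. We solve the cooperative problem by a dynamic program over beliefs, and show that its *optimality* supplies the concavity needed to turn its solution into secure bids.

## 2 Model and Preliminaries

There are $n\ge2$ participants and $n$ rounds. A participant is *waiting* until she wins a pot. We always write $k=n-t+1$ for the number waiting at the start of round $t$. Contributions to the pot are fixed, so we omit them from utilities.

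At the start of round $t$, each participant privately observes a signal from a finite set. Participant $i$'s signals so far determine her value $v_i^t\ge0$ for winning in that round. Signals are unaffected by play. Let $\mathcal F^t$ contain everyone's signals through round $t$, together with all random coins, which are independent of the signals. We assume that the *waiting cost*

$$c_i^t=v_i^t-\mathbb E[v_i^{t+1}\mid\mathcal F^t]$$

is nonnegative. This is natural when a winner can keep the pot until she needs it. For deterministic values, it is the assumption $v_i^t\ge v_i^{t+1}$ of Abebe et al.

**Lemma 1.** *For stopping times $\rho,\tau$ with values in $\{1,\dots,n\}$,*

$$\mathbb E[v_i^\rho]=\mathbb E\Big[v_i^1-\sum_{t<\rho}c_i^t\Big]
\qquad\text{and}\qquad
\mathbb E[v_i^\rho]\ge\mathbb E\big[v_i^\tau\mathbf 1\{\rho\le\tau\}\big].$$

*Both statements also hold conditional on any of the coins.*

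*Proof.* Apply optional sampling to the martingale $v_i^t+\sum_{u<t}c_i^u$ for the first statement. For the second, use $v_i^\rho\ge\mathbb E[v_i^{\max(\rho,\tau)}\mid\mathcal F^\rho]$ and nonnegativity. ∎

Participants are *i.i.d.* if their entire signal sequences are independent and identically distributed. Their realized needs may still differ greatly, since the first signal can determine the law of all later ones.

### 2.1 Bidding and Rebates

**Definition 1.** In each round $t<n$, the waiting participants submit nonnegative bids. The highest bidder wins and pays her bid $\hat p^t$. Ties go to the highest of independent, hidden, uniform *tickets*, drawn afresh each round. The last pot is free.

- A *discount rosca* divides $\hat p^t$ equally among the other $k-1$ waiting participants.
- A *full-rebate rosca* divides it equally among all $n-1$ other participants, as in Abebe et al.

Only the winner and the price are announced. A strategy is a bounded measurable rule mapping a participant's signals, private coins, and past announcements to bids. Except in Section 5, utility is quasilinear: value plus rebates minus payment. *Equilibrium* means Bayes–Nash equilibrium, with no refinement.

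Welfare, $\mathrm{WEL}$, is total expected utility. The first best, $\mathrm{OPT}$, is the largest expected total value of a planner who chooses the round-$t$ winner knowing $\mathcal F^t$. If all information arrives in round 1, this is the expected maximum-weight matching. The price of anarchy (PoA) is the supremum of $\mathrm{OPT}/\mathrm{WEL}$ over equilibria.

**Definition 2.** For i.i.d. participants, a *convention* is a strategy that uses only one's own signals, one's own coins, and past prices. $\mathrm{TEAM}$ is the supremum of welfare over profiles in which everyone follows the same convention.

A convention need not respect incentives. Payments cancel in welfare, so its bids serve only as messages. Clearly $\mathrm{TEAM}\le\mathrm{OPT}$.

**Roadmap.** Section 3 identifies $\mathrm{TEAM}$ with the worst equilibrium welfare, and Section 4 compares equilibria with $\mathrm{OPT}$. Both assume i.i.d. quasilinear participants. Section 5 relaxes these assumptions.

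## 3 Discount Roscas

In a discount rosca it is convenient to measure bids per recipient. A participant who offers *discount* $d$ pays $(k-1)d$ if she wins. If someone else wins with discount $y$, she receives $y$.

### 3.1 Proof Template: A Single Round

Suppose a participant assigns herself a uniform *rank* $Q\in[0,1]$, and losing on the event $\{Q\le q\}$ changes her expected payoff by $h(q)$. If $h$ is concave, she can bid so that transfers offset this change, whatever the others do.

Fix $k\ge2$. Let $h:[0,1]\to\mathbb R$ be continuous, concave and non-increasing, with $h(0)=0$ and right derivative $h'$. Define

$$I(h)=\int_0^1(k-1)q^{k-2}h(q)\,dq,
\qquad
d(q)=-\int_0^1r^{k-1}h'(qr)\,dr. \tag{1}$$

Let $\kappa(y)=\max\{q:d(q)\le y\}$, with $\max\emptyset=0$.

**Lemma 2.** *The function $d$ is nonnegative, continuous and non-decreasing, and $d(1)=I(h)-h(1)$. Suppose a participant offers $d(Q)$, where $Q$ is uniform. Fix the tickets and the highest opposing discount $y$. Then there is $q\in\{0,\kappa(y)\}$ such that:*

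**a.** *almost surely, she loses if and only if $Q\le q$;*

**b.** *her expected rebate minus payment is at least $I(h)-h(q)$.*

*Proof.* The function $-h'$ is nonnegative, non-decreasing and integrable. Hence $d$ is finite, nonnegative and non-decreasing. For $q>0$,

$$q^kd(q)=-\int_0^qr^{k-1}h'(r)\,dr.$$

This gives continuity on $(0,1]$, and right continuity of $h'$ gives continuity at $0$. Integration by parts gives the formula for $d(1)$. Differentiation gives $qd'+kd=-h'$ almost everywhere, and therefore

$$h(q)+q\,d(q)-(k-1)\int_q^1d(r)\,dr=I(h)\qquad\text{for all }q\in[0,1]. \tag{2}$$

Indeed, the left side is continuous, is locally absolutely continuous on $(0,1]$ with derivative zero, and equals $I(h)$ at $q=1$.

We next locate possible ties. Suppose $d(a)=d(b)$ with $a<b$. Then $h'(ar)=h'(br)$ for almost every $r\in(0,1)$, so $h'$ is constant on the corresponding intervals $(ar,br)$. These intervals cover $(0,b)$. Thus $h'$ is constant on $(0,b)$, and $d$ is constant on $[0,b]$. It follows that the only possible atom of $d(Q)$ is $d(0)$.

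If $y<d(0)$, or if $y=d(0)$ and the tickets favor her, take $q=0$. Otherwise take $q=\kappa(y)$. Part (a) holds in both cases, and so does $qy\ge q\,d(q)$. Her expected net transfer is $qy-(k-1)\int_q^1d$, so (2) gives part (b). ∎

### 3.2 Sequential Roscas with Evolving Values

With many rounds, it is not clear how a participant should rank herself. Her information has no natural order, and the ranking used today determines what is learned for tomorrow. We take the ranking from the cooperative problem.

Let $S_t$ be the set of one participant's possible signal histories through round $t$, and let $\pi$ be the law of her first signal. For a measure $\mu\in\mathbb R_{\ge0}^{S_t}$, write $|\mu|$ for its mass and $v(\mu)=\sum_s\mu(s)v^t(s)$. Let $M\mu$ be the measure on $S_{t+1}$ obtained by drawing one more signal. Nonnegative waiting costs mean that $v(M\mu)\le v(\mu)$.

**Definition 3.** A *chain* for $\mu$ is a coordinatewise non-decreasing family $(\mu_q)_{q\in[0,1]}$ with $\mu_0=0$, $\mu_1=\mu$, and $|\mu_q|=q|\mu|$.

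When $|\mu|=1$, a chain describes a joint law of a history and a uniform rank, through $\mu_q(s)=\Pr[s,\ Q\le q]$. Set $V_n(\mu)=v(\mu)$, and for $t<n$ define

$$H_t(\nu)=V_{t+1}(M\nu)-v(\nu),$$

$$V_t(\mu)=v(\mu)+\max_{(\mu_q)}\int_0^1(k-1)q^{k-2}H_t(\mu_q)\,dq, \tag{3}$$

where the maximum is over chains for $\mu$.

**Lemma 3.** *Each $V_t$ is continuous, concave and positively homogeneous, and $0\le V_t(\mu)\le v(\mu)$. The maximum in (3) is attained by a chain that can be chosen measurably in $\mu$.*

The proof is in Appendix B. We first show that (3) bounds what cooperation can achieve.

**Lemma 4.** $\mathrm{TEAM}\le nV_1(\pi)$.

*Proof.* We prove the following by backward induction. Suppose the $k$ waiting participants follow the same convention and face a fixed list of past prices. Suppose their (history, coins) pairs are i.i.d., with history law $\mu$, and their later signals are drawn independently according to $M$. Then their expected total value is at most $kV_t(\mu)$.

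The case $t=n$ is immediate. For $t<n$, let $F$ be the distribution function of a participant's bid $b$. Give her the rank

$$Q=F(b^-)+Z\,\big(F(b)-F(b^-)\big),$$

where $Z$ is her ticket. Ranks are i.i.d. uniform. Almost surely, the highest rank wins and $b=F^{-1}(Q)$. Let $\mu_q(s)=\Pr[s,\ Q\le q]$, which is a chain for $\mu$. The winner's expected value is

$$k\,\mathbb E\big[v^t(s)Q^{k-1}\big]=k\int_0^1(k-1)q^{k-2}\,v(\mu-\mu_q)\,dq.$$

The highest rank has density $kq^{k-1}$. Condition on its value $q$ and its holder. The price is then fixed, and the other $k-1$ participants are i.i.d. with history law $\mu_q/q$. By induction and homogeneity, their expected total value, averaged over $q$, is at most

$$\int_0^1kq^{k-1}(k-1)\,\frac{V_{t+1}(M\mu_q)}{q}\,dq.$$

The two displays sum to $k$ times the objective of (3) at this chain, which is at most $kV_t(\mu)$. ∎

The next lemma connects the cooperative problem to bidding.

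**Lemma 5.** *If $(\mu_q)$ is optimal in (3), then $h(q)=H_t(\mu_q)$ is continuous, concave and non-increasing, with $h(0)=0$.*

*Proof.* By Lemma 3, $H_t$ is continuous and concave, $H_t(0)=0$, and $H_t(\nu)\le v(M\nu)-v(\nu)\le0$.

Suppose $h$ is not concave. By continuity, there are $a<b$ such that $h$ lies strictly below its chord throughout $(a,b)$. On $[a,b]$, replace the chain by the linear interpolation between $\mu_a$ and $\mu_b$. The result is again a chain. Along the new segment, concavity puts $H_t$ weakly above the chord. This strictly increases (3), a contradiction.

Finally, a concave function with $h(0)=0$ and $h\le0$ is non-increasing. ∎

We can therefore apply Lemma 2 to the optimal chain in every round.

> **Algorithm 1: The Secure Strategy $\sigma^*$**
>
> Initialize $\mu=\pi$. In each round $t<n$, while waiting:
>
> 1. Take the optimal chain $(\mu_q)$ for $\mu$. Set $h(q)=H_t(\mu_q)$ and define $d$ by (1).
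> 2. Given your history $s$, draw $Q$ with $\Pr[Q\le q\mid s]=\mu_q(s)/\mu(s)$. Offer discount $d(Q)$.
> 3. If another participant wins with discount $y$, set $q=\kappa(y)$ and $\mu\leftarrow M\mu_q/q$.
>
> If a step requires division by zero, bid $0$ from then on.

This strategy is a convention. Its discounts are bounded by the largest possible value, because $d(1)\le-h(1)\le v(\mu)$.

**Lemma 6.** *A participant who plays $\sigma^*$ has expected utility at least $V_1(\pi)$ against any joint strategy of the others, even if they pool their information.*

*Proof.* Fix the others' signals and coins, and all tickets. These are independent of her own signals and coins. For as long as she loses, her bids have no effect on any announcement. She therefore faces a *fixed* sequence of highest opposing discounts until she wins.

We show by backward induction that, if her history conditional on still waiting has the law $\mu$ stored by the algorithm, then her expected utility from round $t$ onward is at least $V_t(\mu)$. This is immediate for $t=n$.

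For $t<n$, her rank is uniform. Let $q$ be given by Lemma 2. Winning now contributes expected value $v(\mu)-v(\mu_q)$. She loses with probability $q$. If $q>0$, then $q=\kappa(y)$, and conditional on losing her next history has law $M\mu_q/q$. This is the law that the algorithm stores. By induction, later rounds contribute at least $V_{t+1}(M\mu_q)$, and this is also true when $q=0$.

Adding the current transfer, her utility is at least

$$v(\mu)-v(\mu_q)+V_{t+1}(M\mu_q)+I(h)-h(q)=v(\mu)+I(h)=V_t(\mu).\qquad∎$$

The proof does not use the distribution of the others' signals. It needs only that their information is independent of hers.

### 3.3 The Worst Equilibrium

**Theorem 1.** *Consider a discount rosca with i.i.d. quasilinear participants and secret losing bids.*

**a.** *The strategy $\sigma^*$ guarantees expected utility $\mathrm{TEAM}/n$ against any joint strategy of the others.*

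**b.** *In every equilibrium, every participant has expected utility at least $\mathrm{TEAM}/n$.*

**c.** *It is an equilibrium for everyone to play $\sigma^*$, and its welfare is $\mathrm{TEAM}$.*

*Hence the worst equilibrium welfare is exactly $\mathrm{TEAM}$.*

*Proof.* When everyone follows the convention $\sigma^*$, Lemmas 6 and 4 give

$$nV_1(\pi)\le\mathrm{WEL}\le\mathrm{TEAM}\le nV_1(\pi).$$

This proves (a) and the welfare claim in (c). Part (b) follows because anyone may deviate to $\sigma^*$.

Now let participant $i$ deviate to $\sigma'$ while the others play $\sigma^*$. We may assume that $\sigma'$ is a convention. To see this, relabel the others by a uniformly random permutation, which does not change the law of play. The winners' names then appear in a uniformly random order, independent of the unlabeled signals, coins and tickets. She can generate such names with her own coins.

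Let $W'$ be the welfare under this deviation. We use the perturbation argument for symmetric teams (Piccione and Rubinstein 1997; Emmons et al. 2022). Consider the convention that privately chooses $\sigma'$ with probability $\epsilon$ and $\sigma^*$ otherwise. When everyone follows it, welfare is

$$\mathrm{TEAM}+n\epsilon\,(W'-\mathrm{TEAM})+O(\epsilon^2).$$

This cannot exceed $\mathrm{TEAM}$, so $W'\le\mathrm{TEAM}$. By (a), each of the other $n-1$ participants receives at least $\mathrm{TEAM}/n$ under the deviation. At most $\mathrm{TEAM}/n$ remains for $i$. ∎

## 4 Comparison with the First Best

By Theorem 1, the welfare of any convention is a lower bound on the welfare of every equilibrium. We can therefore prove equilibrium guarantees by designing conventions, without checking incentives.

### 4.1 Monotone Markov Needs

**Definition 4.** Needs are *monotone Markov* if:

- a participant's signals form a real-valued Markov chain, possibly time-inhomogeneous;
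- the law of the next signal is non-decreasing in the current one, in the sense of first-order stochastic dominance;
- the waiting cost $c^t$ is a non-decreasing function of the round-$t$ signal alone.

One example is a persistent rate of return $\theta\ge0$, with $v^t=\theta a_t$ for a non-increasing sequence $a_t\ge0$. Another has values independent across rounds, with $v^t$ as the signal. A third is an emergency that strikes at a random time and imposes a fixed cost per round until the pot arrives.

**Theorem 2.** *In the setting of Theorem 1, suppose needs are monotone Markov. Then every equilibrium has welfare $\mathrm{OPT}$ and gives each participant exactly $\mathrm{OPT}/n$. When the others play $\sigma^*$, no coalition can obtain more than $\mathrm{OPT}/n$ per member on average.*

*Proof.* By Lemma 1, the planner minimizes expected total waiting cost. Let $J_t(x)$ be the least remaining cost when the waiting participants have current signals $x=(x_1,\dots,x_k)$. Then $J_n=0$ and

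$$J_t(x)=\min_jG_t(x_{-j}),\qquad
G_t(z)=\sum_\ell c^t(z_\ell)+\mathbb E[J_{t+1}(z')\mid z],$$

where $z'$ is the vector of next signals.

The coordinates move independently and monotonically. By backward induction, $G_t$ and $J_t$ are thus symmetric and non-decreasing in each coordinate. Deleting a largest entry of $x$ leaves the coordinatewise smallest sorted vector. Hence it is optimal to serve a participant with the highest signal.

The convention of bidding a strictly increasing function of the current signal does exactly this, so $\mathrm{TEAM}=\mathrm{OPT}$. All claims now follow from Theorem 1, since no joint strategy has welfare above $\mathrm{OPT}$. ∎

The conclusion fails if past winners receive rebates.

**Example 1.** Let $n\ge4$ be even and $H=\frac12-\frac1n$. Each participant independently draws $\theta$ uniformly from $\{0,H\}$ and has values

$$v^t=\mathbf 1\{t<n\}+\theta\,\mathbf 1\{t\le n/2\}.$$

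These needs are monotone Markov. In the full-rebate rosca, let everyone bid $(n-1)/n$ as long as all past prices equal $(n-1)/n$, and bid $0$ otherwise.

A participant who never bids above $(n-1)/n$ obtains $(n-1)/n$, plus $\theta$ if she wins a tie by round $n/2$. If she bids more in round $t$, she wins but forfeits all later rebates. She then obtains less than $t/n+\theta\mathbf 1\{t\le n/2\}\le(n-1)/n$. Entering every tie is therefore a best response.

This equilibrium allocates at random, with welfare $(9/8-o(1))n$. The planner obtains $(5/4-o(1))n$, so the ratio tends to $10/9$.

Some restriction on needs is also necessary for exact efficiency; see Example 2 in Appendix B.

### 4.2 Large Roscas

For general needs, each participant can work out privately when the planner would have served her.

**Lemma 7.** *Using only her own signals and coins, a participant can compute a stopping time $\tau$, her* target, *that is uniform on $\{1,\dots,n\}$ and satisfies $\mathbb E[v^\tau]=\mathrm{OPT}/n$.*

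*Proof.* She simulates $n-1$ other participants, takes a uniformly random seat among them, and runs the optimal planner. Her target is the round in which it selects her seat. ∎

Different participants have independent targets, so the loss comes from collisions. We bound these with a standard queueing estimate, proved in Appendix B.

**Lemma 8.** *Retain each of $n$ independent uniform targets with probability $1-\delta$. Let $N_1,\dots,N_m$ count the retained targets in $m$ distinct rounds, listed in any fixed order. Then*

$$\mathbb E\max_{0\le j\le m}\sum_{u\le j}(N_u-1)\le\min\{2\sqrt m,\ 1/\delta\}.$$

**Theorem 3.** *In the setting of Theorem 1, every equilibrium satisfies the following.*

**a.** *If values lie in $[0,1]$ and new signals arrive only in $T$ fixed rounds, counting round 1, then $\mathrm{WEL}\ge\mathrm{OPT}-2\sqrt{nT}$.*

**b.** *If all waiting costs are at most $\epsilon$, then $\mathrm{WEL}\ge\mathrm{OPT}-2\sqrt{\epsilon n\,\mathrm{OPT}}$.*

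*Proof.* It suffices to give a convention for each part. Let $\rho_i$ be the round in which $i$ wins.

(a) Divide the rounds into $T$ seasons, each beginning when signals arrive. At the start of a season, a participant knows whether her target lies in it, and if so where. In round $t$, she bids $n+1-\tau$ if $\tau$ is in the current season and $\tau\ge t$. Otherwise she bids $0$. Say that $i$ *misses* if $\rho_i>\tau_i$.

Number the rounds of a season $1,\dots,m$, and let $j$ be the last missed target in it, if any. Its holder bid in all of rounds $1,\dots,j$. Each of those pots therefore went to someone whose target lies among these rounds and had not yet passed. At most $\sum_{u\le j}N_u-j$ targets in the season are missed.

By Lemma 8 with $\delta=0$ and Cauchy–Schwarz, the expected number of misses over all seasons is at most $2\sqrt{nT}$. Lemmas 1 and 7 give the bound.

(b) With probability $\delta$, a participant abstains and always bids $0$. Otherwise she bids $0$ before her target and $1$ from her target onward.

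Let $L_t$ count the non-abstainers with $\tau_i\le t<\rho_i$. Then $L_t\le(L_{t-1}+N_t-1)^+$. Unrolling this recursion and applying Lemma 8 to rounds $t,t-1,\dots,1$ gives $\mathbb E L_t\le1/\delta$. The total delay of non-abstainers past their targets is $\sum_tL_t$. By Lemmas 1 and 7, welfare is at least

$$(1-\delta)\,\mathrm{OPT}-\epsilon n/\delta.$$

If $0<\epsilon n<\mathrm{OPT}$, take $\delta=\sqrt{\epsilon n/\mathrm{OPT}}$. If $\epsilon=0$, let $\delta\to0$. Otherwise the claim is trivial. ∎

The case $T=1$ is the model of Abebe et al. with private i.i.d. value vectors. For any finitely supported distribution on non-increasing vectors in $[0,1]^n$, the discount rosca loses at most $2/\sqrt n$ per participant.

### 4.3 Arbitrary Needs and Disclosed Bids

A participant who bids only at her target reveals nothing beforehand, except that her target has not yet come. This gives a guarantee that survives disclosure.

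**Theorem 4.** *In a discount rosca with i.i.d. quasilinear participants, each participant can guarantee $(1-1/e)\,\mathrm{OPT}/n$, even if some or all losing bids are disclosed after each round. Hence the PoA is at most $e/(e-1)$.*

*Proof.* Fix $t<n$ and condition on $\tau\ge t$, so that $\tau=t$ with probability $1/k$. Let $X_t=v^t\mathbf 1\{\tau=t\}$ and $m_t=\mathbb E[v^t\mid\tau=t]$.

The participant draws $Q$ uniformly from $(1-1/k,1]$ if $\tau=t$, and from $[0,1-1/k]$ if $\tau>t$. Thus $Q$ is conditionally uniform. She offers $d(Q)$, defined by (1) for

$$h(q)=-\mathbb E\big[X_t\mathbf 1\{Q\le q\}\mid\tau\ge t\big]=-m_t\,(q-1+1/k)^+.$$

This offer is $0$ when $\tau>t$. After her target she also bids $0$.

By Lemma 2, against any fixed opposing bids and tickets, the conditional expectation of $X_t\mathbf 1\{\text{she wins}\}$ plus her net transfer is at least

$$I(h)-h(1)=d(1)=\frac{m_t}{k}\Big(1-\big(1-\tfrac1k\big)^k\Big)\ge\big(1-\tfrac1e\big)\,\mathbb E[X_t\mid\tau\ge t]. \tag{4}$$

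In round $n$ the same lower bound is trivial.

Now fix the others' signals and coins, and all tickets. Let $R$ be the round in which she would win by always bidding $0$. For $t\le R$, on the event $\tau\ge t$ she has bid only zeros. She is then still waiting and faces fixed opposing bids, so (4) applies.

Summing over $t\le R$ accounts for utility at least $(1-1/e)\,\mathbb E[v^\tau\mathbf 1\{\tau\le R\}]$. If $\tau>R$, she also wins in round $R$, and optional sampling gives

$$\mathbb E[v^R\mathbf 1\{\tau>R\}]\ge\mathbb E[v^\tau\mathbf 1\{\tau>R\}].$$

All payoffs after round $\tau$ are nonnegative. Her utility is therefore at least $(1-1/e)\,\mathbb E[v^\tau]$, and Lemma 7 finishes the proof. ∎

## 5 Relaxing Symmetry and Quasilinearity

We now allow any joint distribution of signals with nonnegative waiting costs. Losing bids remain secret, and we measure bids as total payments.

For discount roscas we also allow the nonlinear utilities of Abebe et al. A net payment $p$ in any round then costs $C(p)$, where $C$ is convex, $C(0)=0$, and its slopes lie in $[\alpha,\beta]$ with $\alpha>0$. Quasilinearity is the case $\alpha=\beta=1$. By convexity, a planner gains nothing from balanced transfers, so $\mathrm{OPT}$ is unchanged.

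We follow their two-step plan of trading welfare against gross payments and then bounding those payments. Fix an equilibrium, let $\rho_i$ be the round in which $i$ wins, and write $P=\mathbb E\sum_t\hat p^t$.

**Lemma 9.** *In either format, $\mathrm{WEL}\ge(1-1/e)\,\mathrm{OPT}-2\beta P$.*

**Lemma 10.** *In a discount rosca, $P\le\mathrm{WEL}/\alpha$. In a full-rebate rosca with quasilinear participants, $P\le e\cdot\mathrm{WEL}$.*

Both proofs are in Appendix B. Substituting the second lemma into the first gives our last result.

**Theorem 5.** *Suppose signals are arbitrarily distributed and correlated, waiting costs are nonnegative, and losing bids are secret. With no restriction on overbidding:*

**a.** *the discount rosca has PoA at most $(1+2\beta/\alpha)\,e/(e-1)$;*

**b.** *the full-rebate rosca with quasilinear participants has PoA at most $(2e+1)\,e/(e-1)$.*

## 6 Discussion and Conclusion

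Among i.i.d. quasilinear participants, self-interested bidding in a discount rosca does at least as well as any common rule that they could agree to follow. For monotone Markov needs it is first best. The organizer needs no knowledge of the distribution of needs, and a participant's guarantee does not depend on the others bidding sensibly. This may help explain the durability of the institution.

The proof uses each of the rosca's rules. First-price payments make a loser's rebate depend only on the bid she had to beat. Excluding past winners keeps the remaining bidders symmetric. Restricting rebates to those still waiting means that a winner has nothing left to lose from retaliation.

Several questions remain. We do not know whether $e/(e-1)$ is tight. By Theorem 1, with secret bids this is a question about $\mathrm{OPT}/\mathrm{TEAM}$ alone. We have not shown that $\sigma^*$ can be computed efficiently, or that it is sequentially rational off the equilibrium path. Our model also assumes that bids are affordable and that nobody defaults. Finally, the exact results treat insurance as directing the pot toward need. Extending them to risk aversion over income would require new ideas, since payments would no longer cancel.

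## A Further Related Works

Efficient, budget-balanced dynamic mechanisms exist when the designer knows the prior (Athey and Segal 2013). They can also give each agent a utility guarantee against collusion (Csóka et al. 2024). Csóka (2025) removes the designer's knowledge by having agents report their priors. For single-good allocation, he guarantees each agent her share of welfare in a society of her replicas, a benchmark similar in spirit to $\mathrm{TEAM}/n$. These are direct mechanisms, with transfers computed from a stochastic model. Our results concern a fixed auction with one bid per round. The principle that individual guarantees constrain all equilibria is developed by Csóka, Pongrácz, and Rodivilov (2025).

Van Essen and Wooders (2018) characterize equilibrium and maxmin play in a dynamic auction for positions with static private values. For ordinary sequential first-price auctions with static unit-demand values, Paes Leme, Syrgkanis, and Tardos (2012) and Syrgkanis and Tardos (2012) prove constant PoA bounds. The latter work also simulates opponents to choose a target item, as we do in Lemma 7.

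Recursion (3) follows the common-information approach to decentralized control (Nayyar, Mahajan, and Teneketzis 2013). Lemma 5 is a form of ironing (Myerson 1981), applied here to a path of beliefs. Lemma 9 combines the composition argument of Abebe et al. with the randomized bid of Syrgkanis and Tardos (2013). It handles correlation through a deviation that uses only the deviator's own information, as in Lucier and Paes Leme (2011).

## B Missing Proofs and Examples

### B.1 Proof of Lemma 3

The claims about $V_n$ are clear. Assume them for $V_{t+1}$. Then $H_t$ is continuous, concave and positively homogeneous, and hence superadditive. Also $-v(\nu)\le H_t(\nu)\le0$. The weights in (3) integrate to one, so $0\le V_t(\mu)\le v(\mu)$.

Chains of mass at most $B$ are $B$-Lipschitz in the $\ell_1$ norm. By the Arzelà–Ascoli theorem, they form a compact set under uniform convergence. The objective of (3) is continuous on this set, and the constraint $\mu_1=\mu$ is closed.

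We use the following selection theorem (Bertsekas and Shreve 1978, Proposition 7.33). Let $X$ be metrizable, $Y$ compact metrizable, and $f$ upper semicontinuous on a closed subset of $X\times Y$ with nonempty sections over $X$. Then $\max_yf(x,y)$ is attained, is upper semicontinuous in $x$, and has a Borel maximizer. This gives attainment, measurability, and upper semicontinuity of $V_t$.

Scaling a chain shows that $V_t$ is positively homogeneous. The sum of a chain for $\mu$ and a chain for $\mu'$ is a chain for $\mu+\mu'$. Thus $V_t$ is superadditive, and hence concave. Being also nonnegative, it is coordinatewise non-decreasing.

Finally, let $\mu^j\to\mu$ and $0<\epsilon<1$. Eventually $\mu^j\ge(1-\epsilon)\mu$, and then $V_t(\mu^j)\ge(1-\epsilon)V_t(\mu)$. So $V_t$ is also lower semicontinuous. ∎

### B.2 Proof of Lemma 8

First replace the number of targets by a Poisson variable with mean $n$. The counts $N_u$ become i.i.d. Poisson with mean $1-\delta$. Let $Z_m$ be the maximum in the lemma for this model.

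We use the moment argument of Kingman (1962). The variable $Z_{m+1}$ has the law of $(Z_m+Y)^+$, where $Y$ is independent of $Z_m$, $\mathbb EY=-\delta$, and $\mathbb EY^2=1-\delta+\delta^2\le1$. Hence

$$\mathbb EZ_m^2\le\mathbb EZ_{m+1}^2\le\mathbb EZ_m^2-2\delta\,\mathbb EZ_m+1.$$

This yields both $\mathbb EZ_m\le1/(2\delta)$ and $\mathbb EZ_m^2\le m$.

The maximum is nonnegative and cannot decrease when targets are added. A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. The expectation with exactly $n$ targets is therefore at most $2\,\mathbb EZ_m$. ∎

### B.3 Proof of Lemma 9

Let $\tau_i$ be the round in which the optimal planner serves $i$. Participant $i$ deviates as follows. She draws $\gamma\in[0,1-1/e]$ with density $1/(1-\gamma)$. In each round she bids $\max\{b_i^t,\gamma v_i^t/\beta\}$, where $b_i^t$ is the bid of her equilibrium strategy. She does not need to know $\tau_i$.

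Couple this play with the equilibrium, using the same signals, coins and tickets. Let $\rho$ be the round in which she now wins. Before $\rho$, all announcements agree in the two plays, and $\rho\le\rho_i$.

If she wins with her equilibrium bid, then $\rho=\rho_i$. Her cost of payment is therefore always at most $\gamma v_i^\rho+\beta\hat p^{\rho_i}$, where prices refer to the equilibrium. Moreover, $\gamma v_i^{\tau_i}>\beta\hat p^{\tau_i}$ implies $\rho\le\tau_i$.

Ignore rebates and apply Lemma 1 conditional on $\gamma$. Her equilibrium utility is at least

$$\mathbb E\Big[(1-\gamma)\,v_i^{\tau_i}\mathbf 1\{\gamma v_i^{\tau_i}>\beta\hat p^{\tau_i}\}-\beta\hat p^{\rho_i}\Big]
\ge\mathbb E\Big[\big(1-\tfrac1e\big)v_i^{\tau_i}-\beta\hat p^{\tau_i}-\beta\hat p^{\rho_i}\Big],$$

where we integrated over $\gamma$. Both $(\tau_i)$ and $(\rho_i)$ are permutations of the rounds, so summing over $i$ proves the lemma. ∎

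### B.4 Proof of Lemma 10

Let $i$ follow her equilibrium strategy before round $t$ and bid $0$ from round $t$ onward. If $\rho_i<t$, nothing changes. Otherwise, the lowered bids before $\rho_i$ were losing anyway and remain secret. Her payoffs before $\rho_i$ are thus unchanged, and her payoffs from $\rho_i$ onward are nonnegative. The equilibrium condition gives

$$\mathbb E\big[\mathbf 1\{\rho_i\ge t\}\cdot(\text{$i$'s equilibrium payoff from round $\rho_i$ onward})\big]\ge0. \tag{5}$$

In a discount rosca, take $t=1$. All of her rebates arrive before $\rho_i$, so her utility is at least $\alpha$ times her expected rebates. Summing over participants gives $\mathrm{WEL}\ge\alpha P$.

In a quasilinear full-rebate rosca, let $w_u$ and $p_u$ be the expected winning value and price in round $u$. Of the participants who win in round $t$ or later, exactly $u-t$ have won before round $u\ge t$. Summing (5) over $i$ therefore gives

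$$\sum_{u\ge t}\Big(1-\frac{u-t}{n-1}\Big)p_u\le\sum_{u\ge t}w_u. \tag{6}$$

Let $r=n/(n-1)$. Set $\lambda_1=1$ and $\lambda_t=r^{t-1}-r^{t-2}$ for $t\ge2$. Then

$$\sum_{t\le u}\lambda_t=r^{u-1},\qquad
\sum_{t\le u}\lambda_t(u-t)=\sum_{j=1}^{u-1}r^{j-1}=(n-1)(r^{u-1}-1).$$

Multiply (6) by $\lambda_t$ and sum over $t$. Every $p_u$ receives coefficient one, so

$$P\le\sum_ur^{u-1}w_u\le e\cdot\mathrm{WEL}.\qquad∎$$

### B.5 A Gap between TEAM and OPT

**Example 2.** We reuse the value vectors from Example 1 of Abebe et al. Let $n=3$, and let each participant independently have values $A=(1,0,0)$ or $B=(2,2,0)$ with equal probability. At the profile $AAB$, optimality requires serving an $A$ first. At $ABB$, it requires serving a $B$ first.

Under a convention, the first winner is determined by independent (bid, ticket) pairs. If an $A$ beats a $B$ with positive probability, then by Jensen's inequality she beats two independent $B$'s with positive probability. This loses welfare at $ABB$. Otherwise a $B$ almost surely beats both $A$'s, which loses welfare at $AAB$.

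By Theorem 1, some convention attains $\mathrm{TEAM}$. Hence $\mathrm{TEAM}<\mathrm{OPT}$, and this discount rosca has an inefficient equilibrium.
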